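# Dominance of the Total Risk Prior MAP via a Positive-Part Argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transfer estimator can be fitted to the source and target data in sequence, or to both at once. Wycoff, Arab and Singh proved that, for normal means with no source penalty, the joint fit given by their Total Risk Prior has strictly smaller mean squared error than the sequential Trans-Lasso. Their proof differentiates the risk difference with respect to the transfer penalty. We give a shorter proof of the full theorem, which keeps the penalty fixed and expands a single square. It rests on the observation that the joint estimator is a positive-part version of the sequential one. By a separate reflection argument, we also show that the absolute error of the joint estimator is stochastically smaller.

## 1 Introduction

An analyst with a small *target* sample often has a related *source* sample as well. Transfer learning aims to use the second without assuming that the two populations are the same. The Trans-Lasso of Li, Cai and Li (2022) does this in two stages, making an initial fit and then an $\ell_1$-penalized correction on the target data. The Total Risk Prior (TRP) of Wycoff, Arab and Singh (2025) leads to a maximum a posteriori (MAP) estimator that fits the source and target parameters together.

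The main finite-sample result of Wycoff et al., their Theorem 3, compares these strategies for normal means. When the source is unpenalized, the MAP has smaller mean squared error (MSE) for all means, all variances and every positive transfer penalty. In this article, we give a simpler proof of that theorem.

### 1.1 Existing Arguments and Related Work

#### 1.1.1 Differentiating the Risk

The only earlier proof we know is in Appendix G of Wycoff et al. (2025). It first decomposes both risks using the independence of the pooled mean and the difference of the sample means. It then differentiates in the penalty under the expectation and splits the result along the two estimators' thresholds. Finally, it determines the signs of the surviving terms and integrates back from zero penalty.

We take three ingredients from that work: the independence, the agreement of the estimators when the sample means are far apart, and the comparison of a normal distribution with its mirror image.

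#### 1.1.2 Soft Thresholding and Positive-Part Estimators

For normal means, the MAP is a known soft-thresholding rule for combining an unbiased estimator with a possibly biased one. See Bickel (1984), Armstrong, Kline and Sun (2023), and Lin, Bickel and Ding (2026). The last two also work with the pooled mean and the difference.

Our method comes from shrinkage estimation. Baranchik (1964) showed that the James–Stein estimator is improved by replacing its shrinkage factor with the positive part of that factor; see also Lehmann and Casella (1998, Section 5.5). We adapt this classical idea, but invoke none of these results in our proofs.

### 1.2 Our Contributions

We observe that the Trans-Lasso can overshoot the pooled mean, and that the MAP differs from it exactly by removing the overshoot. In Section 2, this yields the risk difference directly, as a positive term plus a nonnegative one. The separate risk decompositions, the derivative and its case analysis, the interchange of limits and the integration over penalties are all avoided.

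Section 3 extends the comparison beyond squared error. It is not needed for the main proof.

### 1.3 Problem Setting and Notation

We observe two independent samples. For $k=0$ (target) and $k=1$ (source), sample $k$ consists of $N_k$ iid $N(\mu_k,\sigma_k^2)$ variables with $\sigma_k^2$ known. Its mean $\bar y_k$ has variance $s_k=\sigma_k^2/N_k$.

With transfer penalty $\lambda_t>0$ and no source penalty, the cost is

$$
Q(\theta_0,\theta_1)=\frac{(\theta_0-\bar y_0)^2}{2s_0}+\frac{(\theta_1-\bar y_1)^2}{2s_1}+\lambda_t|\theta_0-\theta_1| .
$$

As in Wycoff et al. (2025), $\hat\mu_0^{\mathrm{TRP}}$ is the first coordinate of the joint minimizer of $Q$, and the Trans-Lasso $\hat\mu_0^{\mathrm{TL}}$ is the minimizer of $Q(\,\cdot\,,\bar y_1)$. We write

$$
\delta=\bar y_0-\bar y_1,\qquad m=\mu_0-\mu_1,\qquad c=\frac{s_0}{s_0+s_1}\in(0,1),\qquad \bar w=\bar y_0-c\delta ,
$$

so that $\bar w$ is the pooled, or precision-weighted, mean. Finally, let $a=\lambda_t s_0$, and let $C(x)=\max\{-a,\min\{x,a\}\}$ clip $x$ to $[-a,a]$.

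## 2 Dominance via the Positive Part

### 2.1 The Two Estimators

The first-order conditions for $Q$ (see Appendix A) give

$$
\hat\mu_0^{\mathrm{TL}}=\bar y_0-C(\delta),\qquad \hat\mu_0^{\mathrm{TRP}}=\bar y_0-C(c\delta). \tag{1}
$$

Each estimator starts at $\bar y_0$ and moves toward $\bar y_1$ by at most $a$. The Trans-Lasso stops if it reaches $\bar y_1$, whereas the MAP stops if it reaches $\bar w$.

### 2.2 Risk Comparison

**Theorem 1** (Wycoff, Arab and Singh, 2025, Theorem 3). *For all $\mu_0,\mu_1\in\mathbb R$ and all $\sigma_0^2,\sigma_1^2,\lambda_t>0$,*

$$
\mathbb E\big[(\hat\mu_0^{\mathrm{TRP}}-\mu_0)^2\big]<\mathbb E\big[(\hat\mu_0^{\mathrm{TL}}-\mu_0)^2\big].
$$

*Proof.* By (1), $\hat\mu_0^{\mathrm{TL}}=\hat\mu_0^{\mathrm{TRP}}-h(\delta)$, where $h(t)=C(t)-C(ct)$. The function $h$ is bounded and odd, positive on $(0,a/c)$, and zero on $[a/c,\infty)$. Whenever $h(\delta)\neq0$, we thus have $|c\delta|<a$, and so $\hat\mu_0^{\mathrm{TRP}}=\bar w$. Expanding the square therefore gives

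$$
(\hat\mu_0^{\mathrm{TL}}-\mu_0)^2-(\hat\mu_0^{\mathrm{TRP}}-\mu_0)^2=h(\delta)^2+2h(\delta)(\mu_0-\bar w).
$$

The jointly normal variables $\bar w$ and $\delta$ are independent, as their covariance is $s_0-c(s_0+s_1)=0$. Since $\mathbb E[\mu_0-\bar w]=cm$, the risk difference equals

$$
\mathbb E[h(\delta)^2]+2c\,m\,\mathbb E[h(\delta)]. \tag{2}
$$

The first term is positive because $P(0<\delta<a/c)>0$. For the second, let $f$ be the $N(m,s_0+s_1)$ density of $\delta$. For $t>0$, the difference $f(t)-f(-t)$ has the sign of $m$, so

$$
m\,\mathbb E[h(\delta)]=\int_0^\infty h(t)\,m\,\big(f(t)-f(-t)\big)\,dt\ \ge\ 0. \qquad\blacksquare
$$

*Remark:* The proof shows that the gain in MSE is at least $\mathbb E[(\hat\mu_0^{\mathrm{TRP}}-\hat\mu_0^{\mathrm{TL}})^2]$, with equality exactly when $\mu_0=\mu_1$.

**Relation to Baranchik's Rule.** For $\delta\ne0$, put $\phi(\delta)=c-\min\{1,a/|\delta|\}$. Then (1) becomes

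$$
\hat\mu_0^{\mathrm{TL}}=\bar w+\phi(\delta)\,\delta,\qquad \hat\mu_0^{\mathrm{TRP}}=\bar w+\max\{\phi(\delta),0\}\,\delta .
$$

Both methods correct the bias $-cm$ of the pooled mean by adding a multiple of $\delta$, which estimates $m$. The Trans-Lasso multiplier is sometimes negative, and the MAP replaces it with its positive part.

## 3 Dominance beyond Squared Error

The same overshoot also orders the full distributions of the absolute errors.

**Theorem 2.** *Under the assumptions of Theorem 1, for every $r>0$,*

$$
P\big(|\hat\mu_0^{\mathrm{TRP}}-\mu_0|\le r\big)>P\big(|\hat\mu_0^{\mathrm{TL}}-\mu_0|\le r\big).
$$

*Proof.* We hold $\delta$ fixed and reflect $\bar w$ so as to exchange the two absolute errors. Appendix B gives the complete argument. $\blacksquare$

Consequently, the MAP has no greater risk under any loss that is a nonnegative, nondecreasing function of the absolute error. Hwang (1985) calls this property *universal domination*.

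## 4 Discussion

### 4.1 Summary

Wherever the MAP and the Trans-Lasso disagree, the MAP equals the pooled mean, and the pooled mean is independent of their difference. The dominance theorem follows from this by one expansion and one sign check. A reflection extends the comparison to all monotone losses.

### 4.2 Limitations

Like the original theorem, our results assume normal means, known variances and a fixed penalty shared by both methods. Wycoff et al. (2025) show by example that MSE dominance can fail for general regression designs.

### 4.3 Future Work

Conjecture 1 of Wycoff et al. (2025) compares the two methods when each has an optimally tuned source penalty. The difference of the estimators then depends on $\bar w$ as well as $\delta$, so the cross term no longer factors as in (2). We do not address that conjecture here.

## Appendix A: Derivation of the Closed Forms

The formulas in (1) are equivalent to the soft-thresholding formulas of Wycoff et al. (2025). We derive them here for completeness.

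The cost $Q$ is strictly convex, so a solution of its first-order conditions is its unique minimizer. Write $\partial|x|$ for $\{\operatorname{sgn}x\}$ if $x\neq0$, and for $[-1,1]$ if $x=0$. The conditions are

$$
\theta_0=\bar y_0-s_0g,\qquad \theta_1=\bar y_1+s_1g,\qquad g\in\lambda_t\,\partial|\theta_0-\theta_1| .
$$

For the Trans-Lasso, the middle equation is replaced by $\theta_1=\bar y_1$. In both cases we need $g\in\lambda_t\,\partial|\delta-sg|$, where $s=s_0+s_1$ for the MAP and $s=s_0$ for the Trans-Lasso.

Take $g$ to be $\delta/s$ clipped to $[-\lambda_t,\lambda_t]$. Then either $\delta-sg=0$, or $g=\pm\lambda_t$ has the sign of $\delta-sg$, so the condition holds. Hence $\theta_0=\bar y_0-C(s_0\delta/s)$, which is (1).

## Appendix B: Comparison of the Error Distributions

Both estimators are translation equivariant, so we may take $\mu_0=0$. Both are odd functions of $(\bar w,\delta)$. The laws of their absolute values are therefore unchanged if we average the density of $(\bar w,\delta)$ with its reflection through the origin.

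With $v=s_0s_1/(s_0+s_1)$, we have

$$
\frac{\bar y_0^2}{s_0}+\frac{\bar y_1^2}{s_1}=\frac{\bar w^2}{v}+\frac{\delta^2}{s_0+s_1},\qquad \bar y_1=\bar w-(1-c)\delta .
$$

The averaged density is thus

$$
p(w,t)\ \propto\ \exp\!\left(-\frac{w^2}{2v}-\frac{t^2}{2(s_0+s_1)}\right)\cosh\!\left(\frac{\mu_1\big(w-(1-c)t\big)}{s_1}\right).
$$

The estimators agree unless $0<|\delta|<a/c$, in which case the MAP is $\bar w$ and the Trans-Lasso is $\bar w-h(\delta)$. By symmetry, the difference of the probabilities in Theorem 2 is $2\int_0^{a/c}I(t)\,dt$, where, writing $h=h(t)$,

$$
I(t)=\int_{-\infty}^{\infty}\big(\mathbf 1[|w|\le r]-\mathbf 1[|w-h|\le r]\big)\,p(w,t)\,dw .
$$

Fix $t\in(0,a/c)$. Substituting $w\mapsto h-w$ on the half-line $w>h/2$ gives

$$
I(t)=\int_{-\infty}^{h/2}\big(\mathbf 1[|w|\le r]-\mathbf 1[|w-h|\le r]\big)\,\big(p(w,t)-p(h-w,t)\big)\,dw .
$$

We know that $h>0$, and $h\le(1-c)t$ because $C$ is 1-Lipschitz. The midpoint $h/2$ of $w$ and $h-w$ therefore lies strictly between $0$ and $(1-c)t$. For $w<h/2$, it follows that

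$$
|w|<|h-w|\qquad\text{and}\qquad |w-(1-c)t|>|h-w-(1-c)t| .
$$

So the exponential factor of $p$ is larger at $w$ than at $h-w$, and the hyperbolic cosine is at least as large. Hence $p(w,t)>p(h-w,t)$.

The first inequality also shows that the difference of indicators is nonnegative for $w<h/2$. It equals $1$ on the nonempty interval $-r<w<\min\{r,h-r\}$, which lies in that half-line. Thus $I(t)>0$ for every $t\in(0,a/c)$, proving Theorem 2. $\blacksquare$
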